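# Sharp limits to the gain from smoothing across cells in uniform kernel estimation of a mixed density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much smoothing the discrete variables can reduce the uniform error, over the whole sample space, of the product kernel estimator of a mixed density. The continuous kernel is nonnegative, symmetric, compactly supported and of bounded variation. The density is fixed, uniformly continuous, and depends on each discrete variable. With $q$ binary variables, the error is asymptotically at least $1/(q+1)$ times that of the frequency estimator with the same bandwidths, uniformly over the bandwidths of Mason and Swanepoel (2015). This constant is best possible. With a common discrete smoothing parameter the sharp factor is asymptotic to $\alpha_p\log q$, and for one ordered variable with $r$ levels it is asymptotic to $\beta_p\log r$. The constants are explicit and depend only on the number $p$ of continuous variables. For densities with bounded, uniformly continuous second derivatives we also compare the two estimators at their best bandwidths. As $q$ or $r$ grows, the largest limiting gain is then asymptotic to the power $p/(p+4)$ of these factors.

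**MSC 2020 subject classifications:** Primary 62G07, 60F15; secondary 62G20.

**Keywords and phrases:** Kernel estimators, mixed data, uniform in bandwidth, lower bounds, frequency estimator.

## 1. Introduction

A density of continuous and discrete variables can be estimated one cell at a time, which gives the frequency estimator. One can also borrow observations from other cells, using the kernel of Aitchison and Aitken [1] for unordered variables or that of Wang and van Ryzin [16] for ordered ones. Li and Racine [9] developed this approach. Mason and Swanepoel [10] proved that the resulting estimator is consistent in the supremum norm, uniformly in its smoothing parameters. Their result includes the frequency estimator and does not distinguish it from the others. This leaves open how much smaller the uniform error can be made by smoothing across cells.

Some sources of gain are understood. Irrelevant variables can be smoothed out (Hall, Racine and Li [7]; Ouyang, Li and Racine [13]), and smoothing can help when the number of levels grows with the sample size (Norets and Pelenis [12]). For a fixed set of cells, Nagler [11] showed that the minimax rates are those of the continuous problem. In regression, Li, Simar and Zelenyuk [8] found numerically that smoothing across cells can do harm. None of these results bounds the improvement in uniform error at a given density.

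Our aim is to find this bound. We use a nonnegative symmetric kernel satisfying the conditions of [10], fix a uniformly continuous density that depends on every discrete variable, and let $n\to\infty$. Uniformly over the bandwidths of [10], smoothing across cells can divide the uniform error by at most the following factor.

| Smoothing across cells | Factor |
|---|---|
| a separate parameter for each variable, with $r_1,\dots,r_q$ levels | $1+2\sum_k(1-1/r_k)$ |
| one common parameter | $(\alpha_p+o(1))\log q$ as $q\to\infty$ |
| one ordered variable with $r$ levels | $(\beta_p+o(1))\log r$ as $r\to\infty$ |

Smooth densities show that each entry is sharp, provided the range contains bandwidths at which the bias dominates. For smooth densities we also find the exact almost sure size of the smallest error over all smoothing parameters, and attain it by a data-driven choice. At the best bandwidths the largest gain is the power $p/(p+4)$ of the entry in the table, up to a factor that tends to one as $q$ or $r$ grows. Our extremal densities are constructed for the purpose, and we make no claim about sparse tables.

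The gain comes from cancellation between the discrete and the continuous bias. In $L^2$ their leading terms cannot cancel, since they are produced by commuting nonpositive operators. In the supremum norm a sum of second derivatives does not control its summands, a classical fact for which see de Leeuw and Mirkil [2]. Our main task is to measure this effect for the operators of mixed data smoothing. The stochastic input is a variant of the law of the logarithm of Stute [14], developed in [3, 5, 6] and made uniform in bandwidth by Varron and Van Keilegom [15]. We claim no novelty for the method used to prove that variant.

Section 2 gives the setup, and Section 3 the analytic results. The uniform in bandwidth bound is proved in Section 4, and best bandwidths are treated in Section 5. Section 6 states the results that we quote. Section 7 is an appendix on the stochastic error.

## 2. Notation, assumptions and an auxiliary process

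### 2.1. The estimator

Let $\mathbb P_n$ be the empirical measure of $n$ i.i.d. observations with law $\mathbb P$ and density $f(x,z)$ on $\mathbb R^p\times\mathcal D$, where $p\ge1$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R^p\times\mathcal D$ and for the associated operator norm. Derivatives and the convolution $*$ act on $x$ only.

For $s\in[0,\infty)^p$ let $K_s$ be the law of $(s_1V_1,\dots,s_pV_p)$, where the $V_j$ are independent with density $K$. When all $s_j>0$ we identify $K_s$ with its density. Our $s_j$ is the $h_j^{1/p}$ of [10]. For $s\in(0,1]^p$, the estimator and its error are
$$\hat f_{s,\lambda}=M_\lambda(K_s*\mathbb P_n),\qquad e_{s,\lambda}=\hat f_{s,\lambda}-f,\qquad E_n(s,\lambda)=\|e_{s,\lambda}\|,$$
where $M_\lambda$, $\lambda\in\Gamma$, smooths in $z$. The frequency estimator corresponds to $M_0=I$. Note that
$$e_{s,\lambda}=M_\lambda e_{s,0}+(M_\lambda-I)f. \tag{2.1}$$

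### 2.2. Three ways of smoothing across cells

We consider three schemes that appear in [10]. In each, $\mathcal D_0$ is the finite set of cells allowed to carry mass.

**(S) Separate parameters.** Here $\mathcal D=\mathcal D_0=\prod_{k=1}^q\{0,\dots,r_k-1\}$, with $r_k\ge2$. Let $L_kg(x,z)$ be the average of $g(x,\cdot)$ over the $r_k-1$ cells that differ from $z$ only in coordinate $k$, minus $g(x,z)$. The Aitchison–Aitken kernel is
$$M_\lambda=\prod_k(I+\lambda_kL_k),\qquad \Gamma=\prod_k[0,1-1/r_k].$$
With $\theta_k=r_k/(r_k-1)$ we have $L_k^2=-\theta_kL_k$.

**(C) A common parameter.** This is (S) with $\Gamma$ restricted to $\lambda_1=\dots=\lambda_q$, as in the treatment of the Li–Racine estimator in [10, Section 5.1].

**(O) One ordered variable.** Here $q=1$, $\mathcal D=\mathbb Z$, $\mathcal D_0=\{z:-r/2<z\le r/2\}$ and $\Gamma=[0,1]$. The Wang–van Ryzin kernel $M_\lambda$ gives weight $1-\lambda$ to $z$ and weight $(1-\lambda)\lambda^{|j|}/2$ to $z+j$, $j\ne0$. We set
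$$L_1g(x,z)=\tfrac12\{g(x,z+1)+g(x,z-1)\}-g(x,z).$$

Let $\Lambda$ be the cone generated by $\Gamma$, and put $\mathcal L_c=\sum_kc_kL_k$ for $c\in\Lambda$. In every scheme,
$$\|L_k\|=2,\qquad \|M_\lambda\|\le1,\qquad \|M_\lambda-I-\mathcal L_\lambda\|=O(|\lambda|^2). \tag{2.2}$$
On $L^2(\mathbb R^p\times\mathcal D)$, each $-L_k$ is nonnegative definite and $M_\lambda$ is a contraction.

### 2.3. Assumptions

Throughout, $K$ is a right continuous probability density of bounded variation and compact support, symmetric about zero almost everywhere. Put
$$\mu=\int u^2K(u)\,du,\qquad A_s=\frac\mu2\sum_js_j^2\partial_j^2 .$$
Let $\mathcal C$ be the class of functions that vanish off $\mathbb R^p\times\mathcal D_0$ and whose partial derivatives of orders $0$, $1$ and $2$ are bounded and uniformly continuous. We use the following conditions on the density.

- **(F.i)** $f$ vanishes off $\mathbb R^p\times\mathcal D_0$, and each $f(\cdot,z)$ is uniformly continuous.
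- **(F.ii)** $L_kf\not\equiv0$ for every $k$.
- **(F.iii)** $f\in\mathcal C$.

Under (F.i), $f$ is bounded and vanishes at infinity. In (S) and (C), condition (F.ii) says that $f$ depends on each $z_k$. It excludes a variable that is uniform and independent of all the others, and so could simply be averaged out. In (O) it follows from (F.i).

### 2.4. An auxiliary process

Regard $\mathcal D$ as an abelian group, with addition modulo $r_k$ in (S) and (C). For $c\in\Lambda$, the operators $Q_t=e^{t\Delta}e^{t\mathcal L_c}$ form the semigroup of a Lévy process $Y_t=(B_t,Z_t)$ started at $o=(0,0)$. Its two components are independent, and $\xi=B_t/\sqrt{2t}$ is standard normal in $\mathbb R^p$. Differentiating the heat kernel gives, for bounded $u$,
$$\Delta Q_tu(y)=\frac1{2t}\,\mathbb E\big[(|\xi|^2-p)\,u(y+Y_t)\big],\qquad \|\Delta Q_t\|\le\frac{\alpha_p}t, \tag{2.3}$$
where
$$\alpha_p=\tfrac12\,\mathbb E\big||\xi|^2-p\big|\le\sqrt{p/2}.$$
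We also put
$$\beta_p=\mathbb E\big|(p+1)\Theta^2-1\big|,$$
where $\Theta$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{p+1}$. For example, $\alpha_1=\sqrt{2/(\pi e)}$ and $\beta_1=2/\pi$.

Define $N_{c,T}=\int_0^T\mathcal L_cQ_t\,dt$. This operator has an integrable, translation invariant kernel, radial in $x$, and its norm is the $L^1$ norm of that kernel. Rescaling $x$ shows that $\|N_{ac,T}\|=\|N_{c,aT}\|$ for $a>0$. For $0<t_0<T$,
$$N_{c,T}-N_{c,t_0}=Q_T-Q_{t_0}-\int_{t_0}^T\Delta Q_t\,dt. \tag{2.4}$$
Finally, for $g\in\mathcal C$ and $u=(\Delta+\mathcal L_c)g$,
$$Q_Tg-g=\int_0^TQ_tu\,dt. \tag{2.5}$$

## 3. Technical results

The bounds on the gain will be expressed through
$$\overline G=\begin{cases}1+\sup_{c\in\Lambda,\,T>0}\|N_{c,T}\|&\text{in (S) and (C)},\\[2pt] 2+\alpha_p+\sup_{T\le r^2}\|N_{1,T}\|&\text{in (O)}.\end{cases}$$
The examples will be expressed through
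$$\underline G=\sup\ \frac{\Delta f(o)}{\|(\Delta+\mathcal L_c)f\|}\left(\frac{f(o)}{\|f\|}\right)^{2/p}. \tag{3.1}$$
This supremum is over $c\in\Lambda$ and over infinitely differentiable, compactly supported densities that are radial in $x$ and satisfy (F.i) and (F.ii).

Part (b) of the next proposition is needed because the stochastic error is smaller, and leaves more room for bias, where the density is low.

**Proposition 1.** *Let $s\in(0,\infty)^p$, $c\in\Lambda$, $g\in\mathcal C$ and $u=(A_s+\mathcal L_c)g$.*

*(a) We have $\|\mathcal L_cg\|\le(\overline G-1)\|u\|$. Consequently $\|A_sg\|\le\overline G\|u\|$ and $\underline G\le\overline G$.*

*(b) Suppose that $g\ge0$, that $\sigma$ is a nonnegative constant multiple of $\sqrt g$, and that $|u|+\sigma\le1$ everywhere. Then, at every point,*
$$|A_sg|\le\overline G\,(1-\sigma)+12\sqrt p .$$

*Proof.* By rescaling the coordinates of $x$ we may assume that $A_s=\Delta$. In (O) with $c>0$, the walk leaves $\mathcal D_0$ in expected time at most $(r+1)^2/(4c)$. Dynkin's formula therefore gives
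$$c\|g\|\le r^2\|u\|. \tag{3.2}$$

(a) We may assume $c\ne0$. By (2.5),
$$\mathcal L_cg=\mathcal L_cQ_Tg-N_{c,T}u.$$
In (S) and (C), $\|\mathcal L_cQ_T\|\le\sum_k2c_ke^{-\theta_kc_kT}$, which tends to zero as $T\to\infty$. In (O), take $T=r^2/c$. Then $\mathcal L_cQ_Tg=Q_Tu-\Delta Q_Tg$ has norm at most $(1+\alpha_p)\|u\|$, by (2.3) and (3.2).

(b) Put $T=\|g\|$, which we may assume positive, and fix a point $y$. We first show that
$$\mathbb E|g(y+Y_t)-g(y)|\le5T(t/T)^{1/3},\qquad 0<t\le T. \tag{3.3}$$
We use the projection argument familiar from the maximal correlation of partial sums [4]. Write $Y_{mt}$ as a sum of $m$ independent copies of $Y_t$. The centered conditional expectations of $g(y+Y_{mt})$ given the individual summands are projections onto orthogonal subspaces. Bessel's inequality yields
$$m\operatorname{Var}\big(Q_{(m-1)t}g(y+Y_t)\big)\le\operatorname{Var}g(y+Y_{mt})\le T^2/4 .$$
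By (2.5), both $Q_{(m-1)t}g$ and $Q_{mt}g$ are within $mt$ of $g$. Hence the left side of (3.3) is at most $2mt+T/(2\sqrt m)$. The choice $m=\lceil(T/t)^{2/3}\rceil$ proves (3.3).

Now write $u=u'+u''$, where $u'$ is $u$ truncated at $\pm(1-\sigma(y))$. Since $|u|\le1-\sigma$ and $\|\sigma\|\le1$,
$$|u''|^2\le|\sigma-\sigma(y)|^2\le|g-g(y)|/T .$$
By (2.3), (3.3) and the Cauchy–Schwarz inequality,
$$\int_0^T|\Delta Q_tu''(y)|\,dt\le\int_0^T\frac{\sqrt{10p}}{2t}(t/T)^{1/6}dt=3\sqrt{10p}.$$
From (2.5) we have
$$\Delta Q_{t_0}g=\Delta Q_Tg-\int_{t_0}^T\Delta Q_tu\,dt.$$
Apply (2.4) to the part involving $u'$ and let $t_0\downarrow0$. This gives
$$|\Delta g(y)|\le\alpha_p+3\sqrt{10p}+(2+\|N_{c,T}\|)(1-\sigma(y)).$$
Here $\|N_{c,T}\|\le\overline G-1$, where in (O) we use (3.2). Since $1+\alpha_p+3\sqrt{10p}\le12\sqrt p$, the result follows. □

### 3.1. Main technical result

**Theorem 1.** *Fix $p\ge1$.*

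*(i) In scheme (S), $\underline G=\overline G=1+2\sum_{k=1}^q(1-1/r_k)$.*

*(ii) In scheme (C), $\underline G\sim\overline G\sim\alpha_p\log q$ as $q\to\infty$, uniformly in $r_1,\dots,r_q$.*

*(iii) In scheme (O), $\underline G\sim\overline G\sim\beta_p\log r$ as $r\to\infty$.*

*Proof.* We first estimate the operator norms and then construct the densities.

*Step 1: scheme (S).* We have $N_{c,T}=\sum_kN^k_T$, where
$$N^k_T=\int_0^Tc_ke^{-\theta_kc_kt}\,L_k\,e^{t\Delta}\prod_{l\ne k}e^{tc_lL_l}\,dt .$$
Thus $\|N^k_T\|\le2/\theta_k=2(1-1/r_k)$, and $N_{c,T}$ converges in norm to an operator $N_{c,\infty}$.

Suppose that all $c_k>0$. The sign of the kernel of the integrand depends only on whether $z_k=0$, so there is no cancellation in $t$. Hence $\|N_\infty^k\|=2/\theta_k$. Moreover, the normalized $x$-marginal of the absolute value of its kernel is the law of $(\theta_kc_k)^{-1/2}B_U$, where $U$ is an independent standard exponential variable.

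Take $\theta_kc_k=a^{4k}$ and let $a\to\infty$. The $k$th kernel then has all but $o(1)$ of its mass in the annulus $a^{-2k-1}<|x|\le a^{-2k+1}$. These annuli are disjoint, so
$$\sup_c\|N_{c,\infty}\|=\overline G-1=2\sum_k(1-1/r_k). \tag{3.4}$$

*Step 2: scheme (C).* By scaling, take $c=(1,\dots,1)$, and let $q\ge3$. Since $\|\mathcal L_cQ_t\|\le2qe^{-t}$, the ranges $t<1/q$ and $t>\log q$ each contribute at most $2$ to $\|N_{c,T}\|$. Using (2.3) and (2.4) in between, we obtain
$$\overline G\le7+\alpha_p\log(q\log q),\qquad \Big\|N_{c,\infty}+\int_{1/q}^{\log q}\Delta Q_t\,dt\Big\|\le6. \tag{3.5}$$
Let $d(z)$ be the number of nonzero coordinates of $z$, and set $u(x,z)=\operatorname{sgn}(q|x|^2-2p\,d(z))$. Then
$$t\,\Delta Q_tu(o)=\tfrac12\,\mathbb E\Big[(|\xi|^2-p)\operatorname{sgn}\Big(|\xi|^2-p\,\frac{d(Z_t)}{qt}\Big)\Big].$$
The variable $d(Z_t)$ is a sum of $q$ independent indicators with means in $[te^{-t},t]$. Therefore $d(Z_t)/(qt)\to1$ in probability, and $t\,\Delta Q_tu(o)\to\alpha_p$, uniformly for $(\log q)/q\le t\le1/\log q$ and in the $r_k$. The rest of the integral in (3.5) has norm $O(\log\log q)$. Thus
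$$\|N_{c,\infty}\|\ge(\alpha_p-o(1))\log q. \tag{3.6}$$

*Step 3: the upper bound in scheme (O).* Take $c=1$ and $T>1$. By (2.4),
$$\|N_{1,T}\|\le4+\Big\|\int_1^T\Delta Q_t\,dt\Big\|.$$
Spread the mass of $Z_t$ at each integer uniformly over the surrounding unit interval. By the local central limit theorem, the resulting density is at $L^1$ distance $o(1)$ from the $N(0,t)$ density as $t\to\infty$. Replacing it by that normal density changes the $L^1$ norm of the kernel of the integral by $o(\log T)$.

Let $\eta$ be standard normal and independent of $\xi$. After the replacement, and after dividing $x$ by $\sqrt2$, the kernel of $t\Delta Q_t$ is the dilation by $\sqrt t$ of the signed measure
$$\nu(\cdot)=\tfrac12\,\mathbb E\big[(|\xi|^2-p)\,I\{(\xi,\eta)\in\cdot\}\big].$$
Let $k(\vartheta,b)$ be the density of $\nu$ in the coordinates $\vartheta$, the direction, and $b$, the logarithm of the squared radius. The dilation shifts $b$ by $\log t$. As $V=\log T\to\infty$,
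$$\frac1V\iint\Big|\int_0^Vk(\vartheta,b-a)\,da\Big|\,db\,d\vartheta\ \longrightarrow\ \int\Big|\int k(\vartheta,b)\,db\Big|\,d\vartheta .$$
This is immediate for compactly supported $k$, and follows for integrable $k$ by approximation.

The squared radius of $(\xi,\eta)$ has mean $p+1$ and is independent of the direction. The limit is therefore
$$\tfrac12\,\mathbb E\big|(p+1)(1-\Theta^2)-p\big|=\tfrac12\,\mathbb E\big[(|\xi|^2-p)\operatorname{sgn}(|\xi|^2-p\eta^2)\big]=\beta_p/2. \tag{3.7}$$
Taking the supremum over $T\le r^2$ gives $\overline G\le(\beta_p+o(1))\log r$.

*Step 4: passing to densities.* Let $g\in\mathcal C$ be smooth and radial in $x$, with $\Delta g(o)>0$. Let $\omega:\mathcal D\to[0,1]$ vanish off $\mathcal D_0$ and equal $1$ on every cell where $g\not\equiv0$. Let $\chi$ be smooth, radial and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near the origin. For $0<\varepsilon<1/\|g\|$, consider the density proportional to
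$$\chi(x/a)\{\omega(z)+\varepsilon g(x,z)\}.$$
If necessary, an arbitrarily small multiple of $\chi(x)I\{z=0\}$ can be added to $g$ to ensure (F.ii). Letting $a\to\infty$ gives
$$\underline G\ \ge\ \frac{\varepsilon\,\Delta g(o)}{\|\mathcal L_c\omega\|+\varepsilon\|(\Delta+\mathcal L_c)g\|}\left(\frac{1-\varepsilon\|g\|}{1+\varepsilon\|g\|}\right)^{2/p}. \tag{3.8}$$

We shall use $g_0=\int_0^TQ_tu\,dt$, where $u$ is smooth, radial in $x$ and compactly supported, with $\|u\|\le1$. It satisfies
$$(\Delta+\mathcal L_c)g_0=Q_Tu-u,\qquad \Delta g_0=Q_Tu-u-N_{c,T}u,\qquad \|g_0\|\le T. \tag{3.9}$$

In (S) and (C), the kernel of $N_{c,\infty}$ is an integrable function, radial in $x$. We can therefore choose $u$ with $u(o)=-1$ and with $-N_{c,\infty}u(o)$ arbitrarily close to $\|N_{c,\infty}\|$. Also $\|Q_Tu\|\to0$ as $T\to\infty$. Use (3.8) with $g=g_0$ and $\omega\equiv1$, and let first $\varepsilon\to0$ and then $T\to\infty$. We get
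$$\underline G\ge1+\|N_{c,\infty}\|.$$
Together with (3.4)–(3.6), this proves (i) and (ii).

*Step 5: the lower bound in scheme (O).* Put $c=1$, $\ell=\log r$, $T=r^2/\ell^4$ and
$$u(x,z)=\operatorname{sgn}(|x|^2-2pz^2)\,I\{|x|\le\sqrt T/\ell,\ |z|\le\sqrt T\}.$$
By the central limit theorem and (3.7), $t\Delta Q_tu(o)\to\beta_p/2$ uniformly for $\ell\le t\le T/\ell^4$. With (2.3), this gives
$$\int_1^T\Delta Q_tu(o)\,dt=(\beta_p+o(1))\ell .$$
Replace $u$ by a smooth radial approximation, bounded by $1$ and vanishing off the same set, that changes this integral by at most $1$. The integral over $(0,1)$ equals $(Q_1u-u-N_{1,1}u)(o)$ and is bounded by $4$. Hence $\Delta g_0(o)=(\beta_p+o(1))\ell$. Further, $\|Q_Tu\|=O(\ell^{-p})$.

For $t\le T$, Chernoff's bound with exponent $T^{-1/2}$ gives $P\{|Z_t|\ge r/5\}\le2e^{1-\ell^2/5}$. Thus, for large $r$,
$$|g_0(x,z)|\le2Te^{1-\ell^2/5}=o(1)\qquad\text{when }|z|\ge r/4-1.$$
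It follows from (3.9) that $g=g_0I\{|z|\le r/4\}$ satisfies $\|(\Delta+L_1)g\|\le1+o(1)$.

Take for $\omega$ a fixed smooth function of $z/r$ that equals $1$ for $|z|\le r/4$ and $0$ for $|z|\ge r/3$. Then $\|L_1\omega\|=O(r^{-2})$. With $\varepsilon=\ell^2/r^2$, inequality (3.8) gives $\underline G\ge(\beta_p-o(1))\ell$. This proves (iii). □

## 4. Uniform in bandwidth lower bound

Let $0<a_n<b_n<1$, with $b_n\to0$ and $na_n/\log n\to\infty$. In our notation, the bandwidth set of [10] is
$$\mathcal H_n=\Big\{s\in(0,1]^p:\ a_n\le\frac{(\prod_js_j)^2}{\max_js_j^p}\le\max_js_j^p\le b_n\Big\}.$$
Put $w_n=(\log n/n)^{1/(p+4)}$ and $\rho_n=w_n^2$.

**Theorem 2.** *Consider any of the three schemes, with $K$ as in Subsection 2.3.*

*(a) If $f$ satisfies (F.i) and (F.ii), then, with probability 1,*
$$\liminf_{n\to\infty}\ \inf_{s\in(0,1]^p,\ \lambda\in\Gamma}E_n(s,\lambda)/\rho_n>0 \tag{4.1}$$
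*and*
$$\limsup_{n\to\infty}\ \sup_{s\in\mathcal H_n}\ \sup_{\lambda\in\Gamma}\ \frac{E_n(s,0)}{E_n(s,\lambda)}\le\overline G. \tag{4.2}$$

*(b) Suppose also that $nb_n^{1+4/p}/\log n\to\infty$. For every $G<\underline G$ there is a smooth, compactly supported density satisfying (F.i) and (F.ii) for which, with probability 1, the double supremum in (4.2) exceeds $G$ for all large $n$.*

By Theorem 1, the best constant in (4.2) for $q$ binary variables in scheme (S) is $q+1$.

The proof needs two lemmas. Fix a smooth, compactly supported probability density $\phi$ on $\mathbb R^p$, and put
$$\phi_a=a^p\phi(a\,\cdot),\qquad g_m=\phi_m*f,\qquad \tau=\tau(s,\lambda)=\sum_js_j^2+\sum_k\lambda_k .$$

**Lemma 1.** *Assume (F.i) and (F.ii). There is a $\delta>0$ such that, with probability 1, uniformly in $(s,\lambda)\in(0,1]^p\times\Gamma$,*
$$\delta\tau\le E_n(s,\lambda)+o(\rho_n) \tag{4.3}$$
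*and, for each fixed integer $m\ge1$,*
$$\|(A_s+\mathcal L_\lambda)g_m\|\le E_n(s,\lambda)+O(\tau^2)+o(\rho_n). \tag{4.4}$$
*If (F.iii) holds, then also $\|(A_v+\mathcal L_c)f\|\ge\delta\tau(v,c)$ for all $v\in[0,\infty)^p$ and $c\in\Lambda$.*

*Proof.* We have
$$\phi_m*e_{s,\lambda}=M_\lambda K_s*\phi_m*(\mathbb P_n-\mathbb P)+(M_\lambda K_s*g_m-g_m).$$
By (6.2), the first term is $o(\rho_n)$ uniformly. Hence
$$\|M_\lambda K_s*g_m-g_m\|\le E_n(s,\lambda)+o(\rho_n). \tag{4.5}$$
By Taylor's formula and (2.2), the function on the left is $(A_s+\mathcal L_\lambda)g_m+O(\tau^2)$. This proves (4.4).

Choose $m$ so large that $g=g_m$ has $L_kg\not\equiv0$ for every $k$. In $L^2(\mathbb R^p\times\mathcal D)$,
$$-\langle(A_v+\mathcal L_c)g,g\rangle=\frac\mu2\sum_jv_j^2\|\partial_jg\|_2^2+\sum_kc_k\langle-L_kg,g\rangle\ge\delta'\tau(v,c) \tag{4.6}$$
for some $\delta'>0$. Since $g$ is a probability density and convolution with $\phi_m$ is a contraction, the last assertion of the lemma follows.

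Let $H(s,\lambda)=\langle g-M_\lambda K_s*g,g\rangle$. This function is continuous and nonnegative on $[0,1]^p\times\Gamma$. By (4.6), it is at least $\delta'\tau/2$ for small $\tau$.

Suppose that $H(s,\lambda)=0$. Then $M_\lambda K_s*g=g$, so $\|K_s*g\|_2=\|g\|_2$, and Plancherel's theorem forces $s=0$. Thus $M_\lambda g=g$. In (S) and (C) this gives $\|L_kg\|\le(1-\theta_k\lambda_k)\|L_kg\|$, whence $\lambda=0$. In (O) we also get $\lambda=0$, because $M_1=0$ and $M_\lambda g$ charges every cell when $0<\lambda<1$.

By compactness, $H\ge\delta\tau$ throughout, for some $0<\delta\le\delta'$. As $H$ is bounded by the left side of (4.5), we obtain (4.3). □

The second lemma is proved in the Appendix. Put $\kappa=\sqrt{2p/(p+4)}$ and $\zeta_{n,v}=K_{w_nv}*(\mathbb P_n-\mathbb P)$.

**Lemma 2.** *Under (F.i), the following hold with probability 1.*

*(a) Uniformly on $\mathbb R^p\times\mathcal D$ and for $v$ in compact subsets of $(0,\infty)^p$,*
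$$|\zeta_{n,v}|/\rho_n\le\kappa\|K_v\|_2\sqrt f+o(1).$$

*(b) Let $m$ and $a$ be positive integers, $z$ a cell, and $J$ an open cube with rational vertices such that $\inf_Jf(\cdot,z)>0$. Let $D_{n,v}$ be any one of $\phi_{m/w_n}*\zeta_{n,v}$, $-\phi_{m/w_n}*\zeta_{n,v}$ and $|\phi_{m/w_n}*e_{w_nv,0}|$. Then*
$$\liminf_{n\to\infty}\ \inf_{v\in(0,a]^p}\ \sup_{x\in J}\frac{D_{n,v}(x,z)}{\rho_n\|\phi_m*K_v\|_2}\ge\kappa\inf_J\sqrt{f(\cdot,z)} .$$

*Proof of Theorem 2.* (a) We work on the event where both lemmas and Fact 1 of Section 6 hold.

If (4.1) fails, then $E_n(s_n,\lambda_n)=o(\rho_n)$ along some subsequence. By (4.3), $\tau(s_n,\lambda_n)=o(\rho_n)$. Hence $s_n/w_n\to0$ and, by (2.1), $E_n(s_n,0)=o(\rho_n)$. This contradicts the third case of Lemma 2(b).

For (4.2), take any $s_n\in\mathcal H_n$ and $\lambda_n\in\Gamma$, and write $E=E_n(s_n,\lambda_n)$. By Fact 1, $E_n(s_n,0)\to0$. Passing to subsequences, we may therefore assume that $E\to0$. By (4.1) and (4.3), eventually $\tau\le2E/\delta$. Proposition 1(a) and (4.4) now give
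$$\|\mathcal L_{\lambda_n}f\|\le\|\mathcal L_{\lambda_n}g_m\|+2\tau\|f-g_m\|\le\Big(\overline G-1+\frac4\delta\|f-g_m\|+o(1)\Big)E .$$
By (2.1) and (2.2),
$$(1-o(1))E_n(s_n,0)\le E+\|\mathcal L_{\lambda_n}f\|+O(E^2).$$
Let $n\to\infty$ and then $m\to\infty$. Since $\|f-g_m\|\to0$, this proves (4.2).

(b) Choose $f$ and $c$ for which the expression in (3.1) is positive and exceeds $G$. Take all $s_j=b_n^{1/p}$ and $\lambda=\frac\mu2b_n^{2/p}c$. By Fact 1, the stochastic errors of both estimators are $o(b_n^{2/p})$. Taylor's formula then gives
$$\frac{E_n(s,0)}{E_n(s,\lambda)}\to\frac{\|\Delta f\|}{\|(\Delta+\mathcal L_c)f\|}>G. \qquad\square$$

**Remark 1.** The theorem fails if the error is measured only on a bounded set. Let $p=q=1$ and $r_1=2$. Suppose that $f(x,z)=a+(-1)^za'e^x$, with $a'\ne0$, near a compact interval $\mathbb A$. For small $s$, the choice
$$(1-2\lambda)\int e^{su}K(u)\,du=1$$
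makes $\hat f_{s,\lambda}$ exactly unbiased on $\mathbb A$. The frequency estimator has bias of order $s^2$ there. With $s=b_n$ as in part (b), the ratio of the errors on $\mathbb A$ tends to infinity.

## 5. Applications

### 5.1. The smallest attainable error

For $f\in\mathcal C$, $v\in(0,\infty)^p$ and $c\in\Lambda$, put
$$\Psi(v,c)=\Big\|\,|(A_v+\mathcal L_c)f|+\kappa\|K_v\|_2\sqrt f\,\Big\|,$$
and let $R(f)=\inf_{v,c}\Psi(v,c)$ and $R_0(f)=\inf_v\Psi(v,0)$.

**Theorem 3.** *Under (F.i)–(F.iii), with probability 1,*
$$\rho_n^{-1}\inf_{s\in(0,1]^p,\,\lambda\in\Gamma}E_n(s,\lambda)\to R(f),\qquad \rho_n^{-1}\inf_{s\in(0,1]^p}E_n(s,0)\to R_0(f).$$
*Both limits are positive and finite. Moreover, there is a choice $(\hat s,\hat\lambda)$ depending only on the data for which $E_n(\hat s,\hat\lambda)/\rho_n\to R(f)$ with probability 1.*

*Proof.* We treat the first limit; the second is obtained by keeping $\lambda=0$. If $(v,c)$ stays bounded and $E_n(w_nv,0)=O(\rho_n)$, then (2.1), (2.2) and Taylor's formula give, uniformly,
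$$e_{w_nv,\rho_nc}=\zeta_{n,v}+\rho_n(A_v+\mathcal L_c)f+o(\rho_n). \tag{5.1}$$
By Lemma 2(a), it follows that
$$E_n(w_nv,\rho_nc)\le\rho_n\{\Psi(v,c)+o(1)\} \tag{5.2}$$
uniformly on compact subsets of $(0,\infty)^p\times\Lambda$. This proves the upper bound.

Conversely, suppose that $E_n(s_n,\lambda_n)/\rho_n\to R_*<\infty$ along a subsequence. By (4.3), we may assume that $s_n/w_n\to v\in[0,\infty)^p$ and $\lambda_n/\rho_n\to c\in\Lambda$. By (2.1), $E_n(s_n,0)=O(\rho_n)$, so (5.1) applies. Put $u=(A_v+\mathcal L_c)f$. Dividing (4.4) by $\rho_n$, and letting $n$ and then $m$ tend to infinity, gives $R_*\ge\|u\|$.

Now let $f(y)>0$. Convolve (5.1) with $\phi_{m/w_n}$, and apply Lemma 2(b) on small cubes around $y$, with the sign of $u(y)$. As $u$ is uniformly continuous,
$$R_*\ge|u(y)|+\kappa\|\phi_m*K_v\|_2\sqrt{f(y)} .$$
If some $v_j$ were zero, the probability densities $\phi_m*K_v$ would have supports of measure tending to zero. Their $L^2$ norms would then diverge, which is impossible. Hence all $v_j>0$, and letting $m\to\infty$ gives $R_*\ge\Psi(v,c)\ge R(f)$. Positivity follows from (4.1).

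For the last assertion, define $\tilde\Psi$ by replacing $f$ in $\Psi$ with $\phi_{\log n}*\mathbb P_n$. By (6.2) and (F.iii), this pilot estimator and its second derivatives converge uniformly to those of $f$. By Lemma 1, $\Psi$ is bounded below by a positive multiple of $\tau(v,c)+\|K_v\|_2$. Thus $\tilde\Psi/\Psi\to1$ uniformly, and the sublevel sets of $\Psi$ are compact.

From a countable dense set choose $(\hat v,\hat c)$ minimizing $\tilde\Psi$ to within a factor $1+1/n$. Then $(\hat s,\hat\lambda)=(w_n\hat v,\rho_n\hat c)$ is eventually admissible, and (5.2) completes the proof. □

### 5.2. The largest gain at the best bandwidths

**Theorem 4.** *In each scheme, with the supremum taken over densities satisfying (F.i)–(F.iii),*
$$\underline G^{\,p/(p+4)}\ \le\ \sup_f\frac{R_0(f)}{R(f)}\ \le\ \overline G^{\,p/(p+4)}\min\Big\{2,\ 1+\frac{12\sqrt p}{\overline G}\Big\}.$$
*In particular, for fixed $p$, as $q$ or $r$ tends to infinity, this supremum is*

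- *$(q+1)^{p/(p+4)}+O(q^{-4/(p+4)})$ for binary variables in scheme (S);*
- *asymptotic to $(\alpha_p\log q)^{p/(p+4)}$ in scheme (C);*
- *asymptotic to $(\beta_p\log r)^{p/(p+4)}$ in scheme (O).*

*Proof.* Fix $(v,c)$. Apply Proposition 1 with $s=v$, $g=f/\Psi(v,c)$ and $\sigma=\kappa\|K_v\|_2\sqrt f/\Psi(v,c)$. Put $a=\overline G^{\,-2/(p+4)}$, so that $a^2\overline G=a^{-p/2}=\overline G^{\,p/(p+4)}$. Then
$$\frac{\Psi(av,0)}{\Psi(v,c)}=\big\|a^2|A_vg|+a^{-p/2}\sigma\big\|=\overline G^{\,p/(p+4)}\,\big\|\,|A_vg|/\overline G+\sigma\big\| .$$
The last norm is at most $2$ by part (a), and at most $1+12\sqrt p/\overline G$ by part (b). This proves the upper bound.

For the lower bound, take $f$ and $c$ as in (3.1), with $\Delta f(o)>0$ and $f(o)>0$. Radial symmetry gives $\partial_j^2f(o)=\Delta f(o)/p$. Write $a=(\prod_jv_j)^{1/p}$ and use $\sum_jv_j^2\ge pa^2$. Evaluation at $o$ gives
$$R_0(f)\ge\inf_{a>0}\Big\{\frac\mu2a^2\Delta f(o)+\kappa\|K\|_2^p\,a^{-p/2}\sqrt{f(o)}\Big\}.$$
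Using equal bandwidths and multiples of $c$, we also have
$$R(f)\le\inf_{a>0}\Big\{\frac\mu2a^2\|(\Delta+\mathcal L_c)f\|+\kappa\|K\|_2^p\,a^{-p/2}\sqrt{\|f\|}\Big\}.$$
Now $\inf_a(d_1a^2+d_2a^{-p/2})$ is a constant multiple of $d_1^{p/(p+4)}d_2^{4/(p+4)}$. Hence $R_0(f)/R(f)$ is at least the power $p/(p+4)$ of the expression in (3.1). The three special cases follow from Theorem 1. □

## 6. Material from earlier papers

The following is the case $\mathbb A=\mathbb R^p$, $\lambda=0$ of Theorems 1 and 2 of Mason and Swanepoel [10].

**Fact 1.** *Under (F.i), with probability 1, $\sup_{s\in\mathcal H_n}E_n(s,0)\to0$. If all $s_j=b_n^{1/p}$, then, with probability 1,*
$$\|K_s*(\mathbb P_n-\mathbb P)\|=O\big(\sqrt{\log n/(nb_n)}\big).$$

Write $S_n(g)=n(\mathbb P_n-\mathbb P)g$. The next statement is a standard consequence of Talagrand's inequality; see Giné and Guillou [6, Section 2].

**Fact 2.** *Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions. Suppose that its $L^2$ covering numbers are at most $C_0\varepsilon^{-\nu}$ for $0<\varepsilon<1$ and every probability measure. If $\mathbb Pg^2\le\sigma^2$ on $\mathcal F$ and $n\sigma^2\ge\log n$, then*
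$$P\Big\{\sup_{g\in\mathcal F}|S_n(g)|>C\sqrt{n\sigma^2\log n}\Big\}\le Cn^{-2}, \tag{6.1}$$
*where $C$ depends only on the uniform bound, $C_0$ and $\nu$.*

The translates and coordinatewise dilates of the product kernel satisfy this covering condition [10, proof of Proposition 1], and so do their differences. They are pointwise limits of those with rational parameters [10, Section 7].

Applying Fact 2 to orthants within each cell, and integrating by parts, shows that with probability 1, for all large $n$ and all smooth compactly supported $\psi$,
$$\|\psi*(\mathbb P_n-\mathbb P)\|\le C\|\partial_1\cdots\partial_p\psi\|_1\sqrt{\log n/n}. \tag{6.2}$$

## 7. Appendix: Proof of Lemma 2

We shall use the identity $nw_n^p\rho_n=\sqrt{nw_n^p\log n}$.

(a) Fix a cell $z$, a compact set of values of $v$, and $0<\varepsilon<1$. For $s=w_nv$ let
$$g_{x,s}(x',z')=I\{z'=z\}\prod_jK\big((x_j-x_j')/s_j\big).$$
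Then $\zeta_{n,v}(x,z)=S_n(g_{x,s})/(nw_n^p\prod_jv_j)$ and, uniformly,
$$\mathbb Pg_{x,s}^2=w_n^p\Big(\prod_jv_j\Big)\|K\|_2^{2p}\{f(x,z)+o(1)\}.$$
It therefore suffices to show that, almost surely for all large $n$,
$$|S_n(g_{x,s})|\le\kappa\sqrt{n\,\mathbb Pg_{x,s}^2\log n}+C\sqrt{\varepsilon nw_n^p\log n}, \tag{7.1}$$
with $C$ independent of $\varepsilon$. After slightly enlarging the compact set, we need only treat rational $x$ and $s$.

Outside a large cube we have $f\le\varepsilon$, and there (7.1) follows from Fact 2 and the Borel–Cantelli lemma.

Inside the cube, put $n_k=\lfloor(1+\varepsilon)^k\rfloor$. For $n_{k-1}<n\le n_k$, round $(x,s)$ to a grid of mesh $\delta w_{n_k}$, and call the resulting function $g'$. Translations and dilations are continuous in $L^2$. Hence $\mathbb P(g_{x,s}-g')^2\le\varepsilon w_n^p$ for a small fixed $\delta$. By Fact 2, the rounding is absorbed by the last term of (7.1).

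The grid has $O(n_k^{p/(p+4)})$ points. For each of them, the maximal form of Bernstein's inequality gives
$$P\Big\{\max_{n\le n_k}|S_n(g')|>\kappa\sqrt{(1+\varepsilon)n_k(\mathbb Pg'^2+\varepsilon w_{n_k}^p)\log n_k}\Big\}\le2n_k^{-(1+\varepsilon-o(1))p/(p+4)}.$$
These bounds are summable over the grid and over $k$. The Borel–Cantelli lemma yields (7.1).

(b) The functions $W_v=\phi_m*K_v$, $v\in[0,a]^p$, are uniformly bounded probability densities supported in a fixed cube. They are Lipschitz in $v$ in the supremum norm. Choose points $x_i\in J$, in number of order $w_n^{-p}$, such that the functions
$$g_i(x',z')=I\{z'=z\}\,W_v\big((x_i-x')/w_n\big)$$
have disjoint supports inside $J\times\{z\}$. Then
$$\phi_{m/w_n}*\zeta_{n,v}(x_i,z)=\frac{S_n(g_i)}{nw_n^p},\qquad \mathbb Pg_i^2\ge w_n^p\|W_v\|_2^2\inf_Jf(\cdot,z).$$

Fix $v$, nonrandom signs $\iota_i$, and $0<\varepsilon<1$. Replace the sample by a Poisson process with intensity $n\mathbb P$. The centered sums $\tilde S(g_i)$ are then independent, and as $t\to0$,
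$$\log\mathbb Ee^{t\tilde S(g_i)}=\tfrac12t^2n\,\mathbb Pg_i^2\,(1+O(t)).$$
Since $nw_n^p/\log n\to\infty$, the Gärtner–Ellis theorem gives
$$P\Big\{\iota_i\tilde S(g_i)>(1-\varepsilon)\kappa\sqrt{n\,\mathbb Pg_i^2\log n}\Big\}=n^{-(1-\varepsilon)^2p/(p+4)+o(1)} .$$
This holds along every sequence of choices of $i$, $v$ and signs, and hence uniformly.

The probability that none of these events occurs is thus at most $\exp(-n^{\varepsilon'})$, for some $\varepsilon'>0$ and all large $n$. The Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$. For the original sample, the corresponding probability is therefore at most $e\sqrt n\exp(-n^{\varepsilon'})$.

This bound remains summable after a union over a grid of mesh $n^{-2}$ in $v$. Rounding $v$ to that grid changes $D_{n,v}$ by $O(n^{-2}w_n^{-p})=o(\rho_n)$.

For the first two choices of $D_{n,v}$, take all signs equal to $+1$ or to $-1$. For the third, let $\iota_i$ be the sign of the nonrandom number $\phi_{m/w_n}*(K_{w_nv}*f-f)(x_i,z)$, with either sign if it vanishes. Apply the Borel–Cantelli lemma and let $\varepsilon\downarrow0$. There are only countably many choices of $m$, $a$, $z$ and $J$, so the proof is complete. □
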